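\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Error Bounds for the $\ell_0$-Regularized
Accelerated Failure Time Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the geometric error bound of Feng, Huang, Jiao and
Zhang for AFT-SDAR, an algorithm for the sparse accelerated failure time (AFT)
model. Whenever the active set changes, it contains a largest entry of the
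gradient. The algorithm can therefore be analyzed like greedy coordinate
descent, and the bound follows by completing a square in the prediction norm.
The proof does not count correctly selected variables, does not split the
active set, and has no case distinction. It also gives a prediction error bound
for a wider range of step sizes. The high probability bound and the support
recovery theorem are direct consequences. An example with four covariates shows
that the bounds cannot be continued past termination, and that one scaling
factor in the original statement needs a mild restriction.
\end{abstract}

\section{Introduction}
\label{intro}

The accelerated failure time (AFT) model relates a failure time $T_i$ to
covariates $\bx_i\in\mathbb{R}^p$ through
\[
\ln(T_i)=\bx_i^{\top}\bbeta^*+\epsilon_i,\qquad i=1,\ldots,n.
\]
Under right censoring the data are the triples $(Y_i,\delta_i,\bx_i)$. Here
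$\delta_i=1$ and $Y_i=\ln(T_i)$ if the failure is observed, while $\delta_i=0$
and $Y_i$ is the log censoring time otherwise. The model can be fitted by least
squares with Kaplan--Meier weights \citep{stute}.

For large $p$ and sparse $\bbeta^*$, several algorithms alternate between
choosing a support and refitting on it. For example, \citet{foucart} introduced
hard thresholding pursuit; \citet{ylz} and \citet{shen} studied its support
recovery for general losses; \citet{sdar} derived the support detection and
root finding (SDAR) algorithm from the $\ell_0$-penalized problem; and
\citet{gsdar} treated generalized linear models. \citet{feng} proposed
AFT-SDAR, which coincides with hard thresholding pursuit on the weighted and
standardized data. Their main theorem bounds the error of each iterate by a
geometrically decreasing term plus a noise term, and asks only that a sparse
eigenvalue of the design be positive. A journal version is \citet{cheng}; we
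refer throughout to the statements of the 2020 preprint.

The proof of \citet{feng}, which parallels \citet{gsdar}, rests on their Lemmas
2--5. These bound the curvature in terms of $\|\cdot\|_1\|\cdot\|_\infty$,
compare the entering variables with the missed true variables through a ratio of
cardinalities, split each step into entering, staying and leaving coordinates,
and pass from the loss to the error by a case distinction. We need none of these
devices. One descent inequality (Lemma~\ref{descent}) is all that we use about
the selection rule. The rest consists of expanding the quadratic loss at the
iterate and at the target, and completing a square. This also avoids a gap in
their Lemma 5, where a lower bound assumed for the error at step $k$ is applied
to the error at step $0$.

The ingredients have precedents. To our knowledge, contraction of the loss gap
up to termination, with no restriction on the condition number, goes back to
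\citet{shen}. Obtaining descent from the best sparse approximation is standard
for hard thresholding \citep{bd,foucart}. Bounding the loss gap by the largest
gradient entry is the usual analysis of greedy selection \citep{ssz} and of the
Gauss--Southwell rule \citep[Section~4]{nutini}. Comparing the $\ell_1$ norm
with the prediction norm is familiar from the lasso \citep{vdg}. Our
contribution is the short route through these ideas to the theorem. No result of
the cited papers is assumed.

Sections~\ref{model} and~\ref{algo} recall the criterion and the algorithm.
Section~\ref{theory} states the deterministic bound and its two probabilistic
consequences. Section~\ref{adaptive} covers the adaptive algorithm,
Section~\ref{example} gives the example, and Section~\ref{conclusion} concludes.
The proofs are in the Appendix; Appendices~\ref{appA} and~\ref{appB} form the
entire proof of the main theorem.

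\section{AFT regression with $\ell_0$-penalization}
\label{model}

Sort the observations so that $Y_{(1)}\le\cdots\le Y_{(n)}$. The Kaplan--Meier
weights are
\[
w_{(i)}=S_{i-1}-S_i,\qquad
S_i=\prod_{j=1}^{i}\Big(1-\frac{\delta_{(j)}}{n-j+1}\Big),\qquad S_0=1.
\]
Write $w_i$ for the weight of subject $i$. The weights are nonnegative, sum to
at most one, and vanish at censored observations. The method seeks to minimize
$\cL_1(\bbeta)+\lambda\|\bbeta\|_0$, where $\|\bbeta\|_0$ counts the nonzero
entries and
\[
\cL_1(\bbeta)=\frac1{2n}\sum_{i=1}^n w_i(Y_i-\bx_i^{\top}\bbeta)^2 .
\]
As in \citet{feng}, assume $\sum_iw_ix_{ij}^2>0$ for each $j$, and let $D$ be
diagonal with $D_{jj}=(n/\sum_iw_ix_{ij}^2)^{1/2}$. Let $\bar\bX$ have rows
$\sqrt{w_i}\,\bx_i^{\top}D$ and let $\bar\bY$ have entries $\sqrt{w_i}\,Y_i$. In
the standardized coordinates $\boldeta=D^{-1}\bbeta$ the loss becomes
\[
\cL_2(\boldeta)=\cL_1(D\boldeta)=\frac1{2n}\|\bar\bY-\bar\bX\boldeta\|_2^2 .
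\]
Put $\boldeta^*=D^{-1}\bbeta^*$, $A^*=\operatorname{supp}(\bbeta^*)$ and
$K=|A^*|$.

\section{AFT-SDAR Algorithm}
\label{algo}

We begin with notation. The vector $\bh|_A$ agrees with $\bh$ on $A$ and is zero
elsewhere, and $\|D\|_\infty=\max_j|D_{jj}|$. The prediction (semi)norm is
$\|\bh\|_X=\|\bar\bX\bh\|_2/\sqrt n$. Fix $U\ge\|\bar\bX\|_2^2/n$, so that
$\|\bh\|_X^2\le U\|\bh\|_2^2$. Since the loss is quadratic,
\begin{equation}\label{expand}
2\cL_2(\boldeta+\bh)-2\cL_2(\boldeta)
=2\langle\nabla\cL_2(\boldeta),\bh\rangle+\|\bh\|_X^2 .
\end{equation}

Algorithm~\ref{alg} takes an integer $1\le T\le p/2$ and a step size $\tau>0$.
Every active set has exactly $T$ elements, and ties may be broken in any way.

\begin{algorithm}[ht]
\caption{AFT-SDAR \citep{feng}}
\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\boldeta^0=\bbeta^0=0$ and $A^{-1}=\emptyset$.
\FOR{$k=0,1,\ldots$}
\STATE Compute $\bd^k=-\nabla\cL_2(\boldeta^k)$.
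\STATE Let $A^k$ index the $T$ largest of the numbers $|\eta_j^k+\tau d_j^k|$.
\STATE If $A^k=A^{k-1}$, set $N=k$, return $\boldeta^N$ and $\bbeta^N$, and stop.
\STATE Let $\boldeta^{k+1}$ minimize $\cL_2$ over vectors supported in $A^k$,
and set $\bbeta^{k+1}=D\boldeta^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates of the algorithm, including its output, are thus indexed by
$0\le k\le N$, where $N=\infty$ for a run that does not stop. By the normal
equations,
\begin{equation}\label{kkt}
\boldeta^k\text{ vanishes outside }A^{k-1},\qquad
\bd^k\text{ vanishes on }A^{k-1}.
\end{equation}

\begin{lemma}\label{descent}
If $0<\tau<1/U$ and $0\le k<N$, then
\[
\cL_2(\boldeta^{k+1})\le\cL_2(\boldeta^k)-\tau(1-\tau U)\|\bd^k\|_\infty^2 .
\]
\end{lemma}

\section{Theoretical Properties}
\label{theory}

We start with the deterministic bound. Let $\sigma_{(\min,2T)}$ be the least
eigenvalue of any $2T\times2T$ principal submatrix of $\bar\bX^{\top}\bar\bX$,
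and set $\mu=\sigma_{(\min,2T)}/n$. The hypotheses of \citet{feng} are $T\ge K$
and
\begin{equation}\label{step}
0<\tau<\frac1{\sqrt T\,U},\qquad 0<L\le\frac{\mu}{\sqrt{2T}} .
\end{equation}
Define
\[
c=\sqrt{\frac{K+T}{\mu}},\qquad
\rho=1-\frac{2\tau(1-\tau U)}{c^2},\qquad
\xi=1-\frac{2\tau L(1-\tau\sqrt T\,U)}{\sqrt T(1+K)} .
\]

\begin{theorem}\label{main}
Let $T\ge K$ and $0\le k\le N$.
\begin{enumerate}
\item[(i)] If $\mu>0$ and $0<\tau<1/U$, then $1/2\le\rho<1$ and
\begin{equation}\label{pred}
\|\boldeta^k-\boldeta^*\|_X\le\rho^{k/2}\|\boldeta^0-\boldeta^*\|_X
+2c\|\nabla\cL_2(\boldeta^*)\|_\infty .
\end{equation}
\item[(ii)] If \eqref{step} holds, then $\rho\le\xi<1$ and
\begin{align}
\|\boldeta^k-\boldeta^*\|_\infty
&\le\sqrt{(K+T)(1+U/L)}\;\xi^{k/2}\|\boldeta^*\|_\infty
+\frac2L\|\nabla\cL_2(\boldeta^*)\|_\infty,\label{eta}\\
\|\bbeta^k-\bbeta^*\|_\infty
&\le\|D\|_\infty\|D^{-1}\|_\infty\sqrt{(K+T)(1+U/L)}\;
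\xi^{k/2}\|\bbeta^*\|_\infty\notag\\
&\qquad+\frac{2\|D\|_\infty^2}{L}\|\nabla\cL_1(\bbeta^*)\|_\infty .\label{beta}
\end{align}
\end{enumerate}
\end{theorem}

Part (ii) is Theorem 1 of \citet{feng}, with one correction. Inequality
\eqref{eta} is exactly theirs. In \eqref{beta} they print $\|D\|_\infty^2$ in
place of $\|D\|_\infty\|D^{-1}\|_\infty$. If all $|x_{ij}|\le B$, then
$\sum_iw_i\le1$ gives
\begin{equation}\label{scale}
\|D^{-1}\|_\infty\le B/\sqrt n,\qquad \|D\|_\infty\ge\sqrt n/B .
\end{equation}
So \eqref{beta} implies the printed inequality as soon as $n\ge B^2$. With no
restriction on the scale of the covariates the printed inequality is false
(Section~\ref{example}). The range $k\le N$ covers every iterate that the
algorithm computes. It is also the range of the original proof, whose Lemma 4
applies only before termination, and Section~\ref{example} shows that it cannot
be dropped.

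The probabilistic results use the following conditions.
\begin{enumerate}
\item[(C1)] $\|D\|_\infty\le b$.
\item[(C2)] $P(|\epsilon_i|>t)\le K_2\exp(-K_1t^2)$ for all $i$ and $t\ge0$,
where $K_1>0$ and $K_2\ge1$.
\item[(C3)] $|x_{ij}|\le B$ for all $i$ and $j$.
\end{enumerate}
Choose $C_1,C_2>0$ with $K_1C_1^2C_2\ge B^2(2+\log_2K_2)$, and put
\[
\varepsilon_1=C_1\sqrt{\frac{\log p}{n}}
\left(\sqrt{\frac{2C_2\log p}{n}}+\frac{4\log(2p)}{n}+C_2\right)^{1/2},
\qquad \kappa=\frac{bB}{\sqrt n}.
\]

\begin{remark}
These conditions are among those of \citet{feng}, who leave $C_1$ and $C_2$
unspecified. Their assumption that the errors are independent of the weights is
not needed. By \eqref{scale}, $\kappa\le b^2$ when $n\ge B^2$. Replacing
$\kappa$ by $b^2$ below then gives their Theorems 2 and 3.
\end{remark}

\begin{theorem}\label{prob}
Assume $T\ge K$, \eqref{step} and (C1)--(C3). With probability at least
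$1-p^{-n}$, and hence at least $1-[(\log p)/n]^{1/4}$, all iterates
$0\le k\le N$ satisfy
\begin{equation}\label{probbound}
\|\bbeta^k-\bbeta^*\|_\infty\le
\kappa\sqrt{(K+T)(1+U/L)}\;\xi^{k/2}\|\bbeta^*\|_\infty
+\frac{2b^2}{L}\varepsilon_1 .
\end{equation}
If $\log p\le n$ and $k\ge\log_{1/\xi}(n/\log p)$, the right side is at most
$M\sqrt{(\log p)/n}$, where $M$ depends only on $b,B,K,T,U,L,C_1,C_2$ and
$\|\bbeta^*\|_\infty$.
\end{theorem}

\begin{remark}\label{normal}
We have kept the normalization of \citet{feng}, in which $\cL_1$ carries a
factor $1/n$ although the weights already sum to at most one. This is why a
crude bound on the noise proves Theorem~\ref{prob}. It also forces
$b\ge\sqrt n/B$, so $M$ is not uniform in $n$, here or in the original
statement. A finer bound is available if the errors are independent, are
independent of the weights and covariates jointly, and satisfy
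$Ee^{t\epsilon_i}\le e^{v^2t^2/2}$ for all $t$. Then, with probability at least
$1-2/p$,
\begin{equation}\label{fine}
\|\nabla\cL_1(\bbeta^*)\|_\infty\le 2vB\|w\|_2\sqrt{\log p}\,/n .
\end{equation}
When $b^2=O(n)$ and $\|w\|_2^2=O(1/n)$, the noise term in \eqref{beta} is
therefore $O(L^{-1}\sqrt{(\log p)/n})$.
\end{remark}

\begin{theorem}\label{support}
In the setting of Theorem~\ref{prob}, let $K\ge1$ and suppose that
$m=\min_{j\in A^*}|\beta_j^*|\ge3b^2\varepsilon_1/L$. Put
$r=\|\bbeta^*\|_\infty/m$. With the same probability, $A^*\subseteq A^k$ for
every $0\le k\le N$ such that
\[
k>\log_{1/\xi}\big[9(K+T)(1+U/L)r^2\kappa^2\big].
\]
\end{theorem}

\section{Adaptive AFT-SDAR}
\label{adaptive}

The adaptive algorithm of \citet{feng} runs AFT-SDAR for increasing values of
$T$, starting each run from the previous output. Take $A^{-1}$ to be the last
active set of the previous run. Then $|A^{-1}|\le T$ and \eqref{kkt} holds at
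$k=0$. The proofs of Lemma~\ref{descent} and Theorem~\ref{main}(i) use nothing
else about the starting point. Hence \eqref{pred} holds in every run with
$T\ge K$, $\mu>0$ and $0<\tau<1/U$.

\section{Numerical example}
\label{example}

Take $n=p=4$ and $K=T=2$, with no noise and no censoring, so that every weight
is $1/4$. For $t>0$ let $\bbeta^*=t(1,1,0,0)^{\top}$, and let the covariate
vectors be the rows of $(4/t)Z$, where
\[
Z=\begin{pmatrix}
1&0&2/3&2/3\\ 0&1&2/3&2/3\\ 0&0&1/3&0\\ 0&0&0&1/3
\end{pmatrix}.
\]
The matrix $Z$ is invertible and has unit columns. Thus $D=tI$, $\bar\bX=2Z$,
$\boldeta^*=(1,1,0,0)^{\top}$, $\mu>0$ and $U\ge1$. Fix $U$, $\tau$ and $L$
satisfying \eqref{step}, independently of $t$. Then
\[
\bd^0=\big(1,1,\tfrac43,\tfrac43\big)^{\top},\quad A^0=\{3,4\},\quad
\boldeta^1=\big(0,0,\tfrac{12}{17},\tfrac{12}{17}\big)^{\top},\quad
\bd^1=\big(\tfrac1{17},\tfrac1{17},0,0\big)^{\top}.
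\]
Since $\tau<1$, we get $A^1=A^0$ and $N=1$. Both noise terms in
Theorem~\ref{main}(ii) are zero.

If the iteration were continued, $\|\boldeta^k-\boldeta^*\|_\infty$ would remain
equal to $1$, while the right side of \eqref{eta} tends to zero. So \eqref{eta}
does not extend to all $k>N$. Moreover $\|\bbeta^1-\bbeta^*\|_\infty=t$, whereas
\eqref{beta} with $\|D\|_\infty^2$ in the first term would bound this by a fixed
multiple of $t^3$. That fails for small $t$.

\section{Conclusion}
\label{conclusion}

Until it stops, AFT-SDAR obeys the descent inequality of a greedy coordinate
method, and this alone yields its error bound. The bound says that a long run
must be accurate. As the example shows, a positive sparse eigenvalue does not
prevent an early stop at a wrong support, and excluding that requires further
assumptions.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{descent}}
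\label{appA}
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\begin{proof}
Write $\boldeta,\bd,A$ for $\boldeta^k,\bd^k,A^k$. By \eqref{kkt}, $\boldeta$
and $\bd$ have disjoint supports. Since $A\ne A^{k-1}$ and $|A|\ge|A^{k-1}|$,
there is an $i\in A\setminus A^{k-1}$. For every $j\notin A$,
\[
\tau|d_j|\le|\eta_j+\tau d_j|\le|\eta_i+\tau d_i|=\tau|d_i| .
\]
So $A$ contains an index at which $|d_j|$ is largest, and the step
$\bh=(\boldeta+\tau\bd)|_A-\boldeta$ satisfies
\[
\langle\bd,\bh\rangle=\tau\sum_{j\in A}d_j^2\ge\tau\|\bd\|_\infty^2 .
\]
The vector $\boldeta+\bh$ is a nearest $T$-sparse vector to $\boldeta+\tau\bd$,
and $\boldeta$ is $T$-sparse. Hence $\|\bh-\tau\bd\|_2\le\|\tau\bd\|_2$, that
is, $\|\bh\|_2^2\le2\tau\langle\bd,\bh\rangle$. Finally $\boldeta+\bh$ is
supported in $A$, so by \eqref{expand},
\[
\cL_2(\boldeta^{k+1})\le\cL_2(\boldeta+\bh)
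\le\cL_2(\boldeta)-\langle\bd,\bh\rangle+\frac U2\|\bh\|_2^2
\le\cL_2(\boldeta)-(1-\tau U)\langle\bd,\bh\rangle .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{appB}
\setcounter{equation}{0}

\begin{proof}
(i) Since $0<\mu\le U$ and $0<\tau U(1-\tau U)\le1/4$, we have $1/2\le\rho<1$.
Put
\[
e_k=\|\boldeta^k-\boldeta^*\|_X,\qquad
\Delta_k=2\cL_2(\boldeta^k)-2\cL_2(\boldeta^*),\qquad
s=c\|\nabla\cL_2(\boldeta^*)\|_\infty .
\]
The vector $\boldeta^k-\boldeta^*$ has at most $K+T\le2T$ nonzero entries, so
\begin{equation}\label{norms}
\|\boldeta^k-\boldeta^*\|_2\le e_k/\sqrt\mu,\qquad
\|\boldeta^k-\boldeta^*\|_1\le c\,e_k .
\end{equation}
Apply \eqref{expand} from $\boldeta^k$ to $\boldeta^*$, and then from
$\boldeta^*$ to $\boldeta^k$. H\"older's inequality gives
\begin{equation}\label{two}
\Delta_k\le2c\|\bd^k\|_\infty e_k-e_k^2\le c^2\|\bd^k\|_\infty^2,
\qquad |\Delta_k-e_k^2|\le2se_k .
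\end{equation}
The first bound and Lemma~\ref{descent} yield $\Delta_{k+1}\le\rho\Delta_k$ for
$k<N$, whatever the sign of $\Delta_k$. Thus $\Delta_k\le\rho^k\Delta_0$ for
$k\le N$. Using the second bound at $k$ and at $0$,
\[
(e_k-s)^2\le\Delta_k+s^2\le\rho^k(e_0^2+2se_0)+s^2\le(\rho^{k/2}e_0+s)^2 .
\]
Taking square roots proves \eqref{pred}.

(ii) It remains to compare constants. From $L\le\mu/\sqrt T$ and
$T(1+K)\ge K+T$,
\[
0<1-\xi\le\frac{2\tau\mu(1-\tau U)}{T(1+K)}\le1-\rho .
\]
Since $\boldeta^0=0$, we have $e_0\le\sqrt{KU}\,\|\boldeta^*\|_\infty$. By
\eqref{pred} and \eqref{norms},
\[
\|\boldeta^k-\boldeta^*\|_2\le\sqrt{KU/\mu}\;\xi^{k/2}\|\boldeta^*\|_\infty
+\frac{2\sqrt{2T}}{\mu}\|\nabla\cL_2(\boldeta^*)\|_\infty .
\]
This implies \eqref{eta}, because $1/\mu\le\sqrt{2T}/\mu\le1/L$. For
\eqref{beta}, use $\bbeta^k-\bbeta^*=D(\boldeta^k-\boldeta^*)$,
$\boldeta^*=D^{-1}\bbeta^*$ and
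$\nabla\cL_2(\boldeta^*)=D\nabla\cL_1(\bbeta^*)$.
\end{proof}

\section{Proof of Theorem \ref{prob}}
\setcounter{equation}{0}

\begin{proof}
Censored observations have weight zero, so
\begin{equation}\label{grad}
\nabla\cL_1(\bbeta^*)=-\frac1n\sum_{i=1}^nw_i\epsilon_i\bx_i .
\end{equation}
Therefore $\|\nabla\cL_1(\bbeta^*)\|_\infty\le(B/n)\max_i|\epsilon_i|$. We have
$\varepsilon_1^2\ge C_1^2C_2(\log p)/n$ and $p\ge2$. By (C2), a union bound and
the choice of $C_1,C_2$,
\[
P\big(\|\nabla\cL_1(\bbeta^*)\|_\infty>\varepsilon_1\big)
\le nK_2\,p^{-n(2+\log_2K_2)}\le np^{-2n}\le p^{-n}.
\]
Also $p^{-4n}\le16^{-n}\le(\log p)/n$. Outside the exceptional event,
\eqref{beta}, \eqref{scale} and (C1) give \eqref{probbound}. For the last
assertion, use $\kappa\le bB$, $\xi^{k/2}\le\sqrt{(\log p)/n}$ and
$\varepsilon_1\le C_1(\sqrt{2C_2}+8+C_2)^{1/2}\sqrt{(\log p)/n}$.
\end{proof}

To obtain \eqref{fine} under the assumptions of Remark~\ref{normal}, condition
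on the weights and covariates. By the Chernoff bound,
$|\sum_iw_i\epsilon_ix_{ij}|$ exceeds $u$ with probability at most
$2\exp\{-u^2/(2v^2B^2\|w\|_2^2)\}$. Take $u=2vB\|w\|_2\sqrt{\log p}$, sum over
$j$, and apply \eqref{grad}.

\section{Proof of Theorem \ref{support}}

\begin{proof}
For the stated $k$, the first term in \eqref{probbound} is less than $m/3$ and
the second is at most $2m/3$. So $\|\bbeta^k-\bbeta^*\|_\infty<m$, and
$A^*\subseteq\operatorname{supp}(\bbeta^k)\subseteq A^{k-1}$. If $k=N$, then
$A^k=A^{k-1}$. If $k<N$, the same argument at $k+1$ gives $A^*\subseteq A^k$.
\end{proof}

\end{document}
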